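# Tight optimality ratios for deterministic rank aggregation under sorted access

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fagin, Kumar, and Sivakumar showed that the object with the best median rank in $m$ ranked lists can be found with optimality ratio 2. They observed that earlier ratios of this kind grew with $m$. We study how far their result can be improved and extended. We consider deterministic algorithms that read the lists from the top and report the winner with its aggregate rank. On each database, we compare them with the best algorithm of the same kind.

For the median, the ratio 2 is optimal as $m\to\infty$. For the power mean of the ranks with a fixed exponent $p<1$, the best ratio tends to exactly $(1-p)^{-1/p}$, the constant in the inequalities of Hardy, Carleman, and Knopp. The limit is $e$ for the product of the ranks and 2 for the sum of their reciprocals. For the Borda count ($p=1$) the best ratio is $\Theta(\log m)$, and for fixed $p>1$ it is $\Theta(m^{1-1/p})$.

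The Borda bounds also hold for deterministic elicitation of election winners by next-best queries, where a lower bound of 3 was known. As a function of the number $n$ of candidates, the best ratio for that problem lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

## 1. INTRODUCTION

In the *rank aggregation* problem, $m$ voters each rank the same $n$ objects, and we seek the objects whose ranks are best on the whole. In similarity search, for example, a voter is an attribute that ranks the database by closeness to a query. The lists are long, and the cheap way to read them is from the top, by *sorted access*. We would like to stop reading as early as possible.

Fagin, Lotem, and Naor [9] introduced a demanding standard for such problems. An algorithm is *instance optimal* with *optimality ratio* $c$ if, on every database, its cost is at most $c$ times that of any correct algorithm, up to an additive constant. Their algorithm NRA reads the lists in lockstep and has ratio $m$ among algorithms that use only sorted access. When the lists carry arbitrary scores, they showed that $m$ is optimal for a wide class of aggregation functions.

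Fagin, Kumar, and Sivakumar [8] aggregated the ranks themselves, by taking their median. Their algorithm MEDRANK has ratio at most 2, and they singled it out as the first nontrivial example whose ratio does not depend on $m$. (The corrigendum [1] concerns their nearest neighbor theorem and does not affect this result.) Two questions arise. Can the constant 2 be lowered? And which other ways of averaging ranks admit a constant?

We answer the second question for all the *power means*
$$M_p(r_1,\dots,r_m)=\Big(\frac1m\sum_i r_i^p\Big)^{1/p},$$
where $M_0$ is the geometric mean. This family contains the Borda count ($p=1$), the rank product [4] ($p=0$), and reciprocal rank fusion [7] without its offset ($p=-1$).

### 1.1 Optimality ratios and Hardy constants

The *Hardy constant* of a mean $M$ (see [13]) is the least $H$ such that
$$\sum_j M(a_1,\dots,a_j)\le H\sum_j a_j \tag{1}$$
for all positive sequences. For $M_p$ it is infinite when $p\ge1$. When $p<1$, the classical inequalities of Hardy, Carleman, and Knopp [10, 12] say that it equals
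$$H_p=(1-p)^{-1/p},\qquad H_0=e.$$
For the median it equals 2.

We show that these numbers are exactly the limiting optimality ratios. In the following table, the algorithm and its competitors are deterministic, use only sorted access, and report the winner with its aggregate rank. The exponent $p$ is fixed.

| Aggregate | Best optimality ratio |
|---|---|
| median | tends to 2 as $m\to\infty$ |
| $M_p$, $p<1$ | at most $H_p$, and tends to $H_p$ as $m\to\infty$ |
| $M_1$ (Borda) | $\Theta(\log m)$ |
| $M_p$, $p>1$ | $\Theta(m^{1-1/p})$ |

The upper bound for the median is from [8]. The upper bounds hold for the top $k$ answers, for every $k$. The lower bounds hold for $k=1$, even for algorithms that only name the winner.

Our algorithm has a short description: *find the most promising object whose ranks are not all known, and advance each list from which it is missing at a speed proportional to the $p$-th power of that list's depth.* Uneven schedules have been used as heuristics [3]. Our speeds and their analysis are in the spirit of primal-dual algorithms for online covering [6, 2, 5].

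The main work is in the lower bounds. We use a standard idea from online covering, that of repeatedly discarding whatever the algorithm has invested in most [6]. But an online adversary may introduce new constraints at will, whereas ours may only let an object appear in a list. We therefore hide each future constraint in objects that are also missing from some other lists. When these objects appear in the other lists, the hidden constraint takes effect. The competitor must pay to see these appearances too, so we confine them to a small fraction of the lists. For $p<1$, the costs of the algorithm and the competitor then become the two sums in (1).

### 1.2 Eliciting the Borda winner

In social choice, a sorted access is called a *next-best query* [11]. Shah and Yu [14] study the competitive ratio of determining the winners of an election by such queries. The benchmark is the cheapest set of answers that fixes the set of winners, and scores need not be reported. For the Borda count they prove that no deterministic algorithm has ratio below 3.

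We show that no constant ratio is possible. The best deterministic ratio is $\Theta(\log m)$ for $m$ voters and an unrestricted number of candidates. For $n$ candidates and an unrestricted number of voters, it is $O(\log n)$ and $\Omega(\log n/\log\log n)$.

In the database setting, the logarithm is the price of avoiding random access. If all algorithms may make random accesses at unit cost, a variant of MEDRANK finds the Borda winner with optimality ratio 8.

### 1.3 Organization

Section 2 sets up the model and proves the upper bounds. Section 3 proves the lower bounds. Section 4 lists what remains open.

## 2. FRAMEWORK AND ALGORITHMS

We first identify a condition that the depths reached by any correct algorithm must satisfy. We then compare our algorithm with an arbitrary vector of depths that satisfies it.

### 2.1 Preliminaries

A database $D$ consists of $m\ge2$ rankings of the same $n\ge2$ objects. We write $r_i(y)$ for the position of $y$ in list $i$; smaller is better. A sorted access returns the next entry of one list. A *depth vector* $a$ records how many entries of each list have been read, and its cost is $\|a\|=\sum_i a_i$.

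Algorithms are deterministic and may know the set of objects. Except in Proposition 6, they use only sorted access. An algorithm is *correct* if it always outputs the *top $k$ answers* in the sense of [9]: $k$ objects with the smallest aggregate ranks, together with these values. A correct algorithm $B$ has optimality ratio $c$ if
$$\mathit{cost}(B,D)\le c\cdot \mathit{cost}(A,D)+c'$$
for all correct $A$ and all $D$ with $m$ lists, where $c'$ does not depend on $A$ or $D$. Let $\rho_p(m)$ be the infimum of the achievable ratios for $M_p$ when $k=1$.

Put $\varphi(u)=(u^p-1)/p$, or $\varphi(u)=\ln u$ if $p=0$. Then $\varphi$ is increasing, $\varphi(1)=0$, and
$$\varphi(Lu)-\varphi(Lv)=L^p\big(\varphi(u)-\varphi(v)\big). \tag{2}$$
Also, $\varphi(M_p(u_1,\dots,u_j))$ is the average of the $\varphi(u_i)$. Define
$$S(y)=\sum_i\varphi(r_i(y)),\qquad S_a(y)=\sum_i\varphi\big(\min\{r_i(y),a_i+1\}\big).$$
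Thus $S$ orders the objects as $M_p$ does, and $S_a(y)$ is the lower bound on $S(y)$ that is known at depth $a$. Let $\sigma_k$ be the $k$-th smallest value of $S$. Call $a$ *sufficient* if
$$S_a(y)\ge\min\{S(y),\sigma_k\}\quad\text{for every }y.$$

LEMMA 1. *(a) The depth vector at which a correct algorithm halts is sufficient.*

*(b) Let $k=1$. Suppose that at depth $a$ an object $y^*$ has been seen in every list of $D$, and that $S_a(y)>S(y^*)$ for all $y\ne y^*$. Then $y^*$ is the unique winner, and some correct algorithm has cost $\|a\|$ on $D$.*

PROOF. (a) Let $a$ be the depth vector, and fix $y$. Move $y$ up to position $a_i+1$ in every list in which it was not seen. Its sum becomes $S_a(y)$, and the output does not change. If $y$ is in the output, its reported value is right for both databases, so $S_a(y)=S(y)$. Otherwise $S_a(y)$ is at least the largest sum of an output object, which is $\sigma_k$.

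(b) Read to depth $a$. If the entries agree with $D$, report $y^*$ and its value. Otherwise read everything. $\square$

### 2.2 An algorithm for power means

Algorithm MEANRANK$(d)$ first reads every list to depth $d$. It keeps a real cursor $x_i$ for each list, initially $d$, and the depth of list $i$ is always $\ell_i=\lfloor x_i\rfloor$. An object is *complete* once it has been seen in all lists.

The algorithm halts when there are $k$ complete objects whose sums are less than $S_\ell(y)$ for every incomplete $y$. It then outputs the best $k$ complete objects, which is clearly correct. Until then, it takes an incomplete object $y$ that minimizes $S_\ell(y)$. Let $U$ be the set of lists in which $y$ has not been seen. Each cursor $x_i$ with $i\in U$ moves at speed $(\ell_i+1)^p$ until some depth increases, and the choice of $y$ is then made again.

LEMMA 2. *Let $a$ be sufficient and put $\alpha_i=a_i+1$. Assume $p<1$ or $d\ge1$. Throughout the run of* MEANRANK$(d)$,
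$$\sum_i\int_d^{x_i}\varphi(\alpha_i/v)\,dv\ \ge\ 0. \tag{3}$$

PROOF. Consider one step, with chosen object $y$. We claim that $S_\ell(y)\le\sigma_k$. Otherwise every incomplete object would have a lower bound above $\sigma_k$. The top $k$ objects would then be complete, and the algorithm would have halted. Hence
$$S_\ell(y)\le\min\{S(y),\sigma_k\}\le S_a(y).$$
A list outside $U$ contributes $\varphi(r_i(y))$ to $S_\ell(y)$, and no more than that to $S_a(y)$. Writing $u_i=\ell_i+1$, we obtain
$$\sum_{i\in U}\big(\varphi(\alpha_i)-\varphi(u_i)\big)\ge0.$$
In time $\tau$, a cursor $i\in U$ advances by $\tau u_i^p$ and stays at most $u_i$. By (2), its integral grows by at least
$$\tau u_i^p\,\varphi(\alpha_i/u_i)=\tau\big(\varphi(\alpha_i)-\varphi(u_i)\big).$$
So the left side of (3), which starts at 0, never decreases. $\square$

THEOREM 3. *Let $p<1$. For every $m$ and $k$ and every sufficient $a$,* MEANRANK$(0)$ *makes at most $H_p(\|a\|+m)$ accesses. In particular, $\rho_p(m)\le H_p$.*

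PROOF. Let $G(c)=\int_0^c\varphi(1/v)\,dv$. The integrand is decreasing, so $G$ is concave. Integration gives $G(c)=c\,\varphi(H_p/c)$, which is negative for $c>H_p$. Put $Q=\sum_i\alpha_i=\|a\|+m$. By (3) and Jensen's inequality,
$$0\le\sum_i\alpha_i\,G(x_i/\alpha_i)\le Q\,G\Big(\sum_i x_i/Q\Big).$$
Hence $\sum_i x_i\le H_pQ$. The last assertion follows from Lemma 1(a). $\square$

Reciprocal rank fusion usually adds an integer offset $\kappa\ge0$ to every rank. The ratio $H_{-1}=2$ holds in that case as well. Start the cursors at $\kappa$ and put $\alpha_i=\kappa+a_i+1$. The integrand in (3) is positive on $(0,\kappa]$, so the same proof bounds the cost by $2(\|a\|+(\kappa+1)m)$.

For $p\ge1$ the integral diverges at 0, and we use doubling. Run MEANRANK$(d)$ afresh for $d=1,2,4,\dots$, abandoning a run if $\sum_i x_i$ reaches $2md$. A run with $d\ge n$ reads everything and halts.

THEOREM 4. *Let $p\ge1$ and $I=\int_1^{m+1}v^{-p}\,dv$. For every $k$ and every sufficient $a$, the doubling algorithm makes at most*
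$$8\,m^{1-1/p}I^{1/p}(\|a\|+m)+4m$$
*accesses. Hence $\rho_1(m)\le8\ln(m+1)$, and $\rho_p(m)=O(m^{1-1/p})$ for fixed $p>1$.*

PROOF. Put $Q=\|a\|+m$. When a run is abandoned, $\sum_i(x_i-d)=md$, and so every $x_i\le(m+1)d$. Then (3) gives
$$md\le\sum_i\alpha_i^p\int_d^{(m+1)d}v^{-p}\,dv\le Q^p\,d^{1-p}I.$$
That is, $md\le m^{1-1/p}I^{1/p}Q$. If the last run has parameter $d$, the total cost is at most $4md$. Either $d=1$, or the run with parameter $d/2$ was abandoned. $\square$

### 2.3 The Borda count

Let OPT be the least cost of a depth vector for which all databases that agree with the entries read have the same set of Borda winners. This is the benchmark of [14].

COROLLARY 5. *The set of Borda winners can be found deterministically with $O(\log\min\{m,n\})\cdot\mathrm{OPT}$ sorted accesses.*

PROOF. Take $p=k=1$, so that $\varphi(u)=u-1$. When MEANRANK halts, all winners are complete, so it determines the set of winners.

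Let $a$ attain OPT, let $y^*$ be a winner, and let $y\ne y^*$. Wherever $y$ is unseen, move it up to the first unread position, keeping the other objects in order. The sum of $y^*$ does not fall, and $y^*$ still wins. Thus $S(y^*)\le S_a(y)\le\|a\|$. It follows that $a_i'=\max\{a_i,r_i(y^*)-1\}$ defines a sufficient vector, with
$$\|a'\|\le\|a\|+S(y^*)\le2\,\mathrm{OPT}.$$
Also $\mathrm{OPT}\ge m/2$. Otherwise a majority of the lists would be unread, and they could put $y$ first and $y^*$ last.

Theorem 4 now gives the bound $O(\log m)\cdot\mathrm{OPT}$. Alternatively, run MEANRANK$(1)$ to the end. Since $x_i\le n$, inequality (3) bounds its cost by $m+(\|a'\|+m)\ln n=O(\log n)\cdot\mathrm{OPT}$. $\square$

A *random access* returns $r_i(y)$ for a given $i$ and $y$.

PROPOSITION 6. *If all algorithms may also make random accesses at unit cost, then the top answer for the Borda count can be found with optimality ratio 8.*

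PROOF. Let $T$ be the least rank sum. Read the lists in lockstep. Whenever an object has been seen in more than half of them, complete it by random access. At depth $\ell$, every incomplete object has rank sum above $m\ell/2$. So we may halt when some complete object has rank sum at most $m\ell/2$, or when all objects are complete. This happens by depth $\lceil2T/m\rceil$. At most $2\ell$ objects are completed, so the cost is at most $2m\ell\le4T+2m$.

Suppose a correct algorithm makes $C$ accesses. Some object $y$ is involved in at most $C/n$ of them. In each list where $y$ was not accessed, swap it into the first position that was not accessed. Its rank sum is now at most $(C/n)n+C+m$, and the output is unchanged. Hence $T\le2C+m$. $\square$

### 2.4 Summary of the algorithm

```
Algorithm MEANRANK(d)

read every list to depth d; set x[i] = l[i] = d for all i
while fewer than k complete objects have a sum below
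      the lower bound of every incomplete object do:
    y = an incomplete object with the least lower bound
    U = the set of lists in which y has not been seen
    t = min over i in U of (l[i] + 1 - x[i]) / (l[i] + 1)^p
    for i in U do:
        x[i] = x[i] + t * (l[i] + 1)^p
        if x[i] = l[i] + 1 then
            access list i and increment l[i]
    end-for
end-while
output the best k complete objects and their values
```

For the rank product, a step simply reads one entry from each list in $U$.

## 3. LOWER BOUNDS

Throughout this section $k=1$, and $B$ is a deterministic algorithm that always names a winner. It need not report a value.

Our adversaries share the following conventions. There is a set of *special* objects. The first $E$ positions of a list form its *head*. Each head position of each list has its own *filler* object, which occupies the position unless the adversary assigns a special object to it. The objects that are not in a list's head follow it in a fixed order, with the special objects last.

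The adversary assigns only unread head positions. So a head is final by the time $B$ reads past it, and all answers are consistent with the final database. Each construction has a scale $L$, and letting $L\to\infty$ removes the additive constant $c'$.

### 3.1 The median, and exponents above 1

As in [8], the median rank is the $g$-th smallest rank, where $g=\lfloor m/2\rfloor+1$. Put $h=\lceil m/2\rceil=m-g+1$.

PROPOSITION 7. *For $m\ge3$, the best optimality ratio for the median lies between $m/(h+1)$ and $m/h$.*

PROOF. The upper bound is the argument of [8]. If the winning median is $\ell$, MEDRANK makes at most $m\ell$ accesses. A correct algorithm must read $h$ lists to depth $\ell-1$, since otherwise the winner could be moved up to a smaller median without detection.

For the lower bound, take $E=L\ge2$ and one special object $y^*$. Assign it to position $L$ in all lists except the first $m-g$ that $B$ reads to depth $L$. Then $y^*$ is the unique winner. Suppose $B$ halts with some list $i$ at depth less than $L$. Finish the assignment so that $i$ is among the $g$ lists that receive $y^*$. Omitting the assignment in list $i$ gives a second consistent database, in which $y^*$ has median rank $n$ and is not a winner. So $B$ must make at least $mL$ accesses.

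A competitor reads $h+1$ lists to depth $L$, including the $g$ lists that hold $y^*$. This shows that $y^*$ has median rank $L$. Every other object is absent from at least $h$ of these heads, so its median rank exceeds $L$. $\square$

PROPOSITION 8. *For $p>1$, we have $\rho_p(m)\ge m^{1-1/p}/2$.*

PROOF. Let $L\ge2$ and $E=\lfloor m^{1/p}L\rfloor+1$. Put $y^*$ at position $E$ of list 1 and first in all other lists. Put a second special object $y$ at position $L$ in the first $m-1$ lists that $B$ reads to depth $L$. (If $B$ halts sooner, choose the rest of these lists arbitrarily.)

A competitor reads two lists to depth $E$, including list 1 and the list whose head lacks $y$. It reads the others to depth 1. Every object other than $y^*$ is absent from one of the two heads, so Lemma 1(b) applies, with cost at most $2E+m$.

If $y$ were at position $L$ in all lists, it would beat $y^*$, because $mL^p<E^p$. So $B$ must read every list to depth $L$. $\square$

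The same database without $y$ shows that uneven speeds are necessary. For every $p$, a correct algorithm that reads in lockstep has ratio at least $m/2$.

### 3.2 Exponents below 1

THEOREM 9. *For every $p<1$, we have $\lim_{m\to\infty}\rho_p(m)=H_p$.*

We divide the lists into groups of $s$. In most groups, the competitor will read to depths of about $L,L/2,\dots,L/s$. The algorithm will be made to pay for the running means of this sequence.

PROOF. Fix $s\ge2$ and $\epsilon>0$, and put $\lambda=1+\epsilon$. Let $b_j=M_p(1,1/2,\dots,1/j)$, a decreasing sequence. We show that for all sufficiently large $m$,
$$\rho_p(m)\ \ge\ \frac{\sum_{j\le s}b_j}{\lambda^2\sum_{j\le s}1/j}. \tag{4}$$
To see that this suffices, note that $\varphi(jb_j)=\frac1j\sum_{t\le j}\varphi(j/t)$ is a Riemann sum of the monotone function whose integral is $G(1)=\varphi(H_p)$. Hence $jb_j\to H_p$. Since the harmonic series diverges, the right side of (4) tends to $H_p/\lambda^2$ as $s\to\infty$. Theorem 3 supplies the upper bound.

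*Parameters.* Choose positive integers $g_1,\dots,g_s$ in turn, so that
$$j g_j\big(\varphi(\lambda b_j)-\varphi(b_j)\big)>\sum_{h<j}h g_h\big(\varphi(b_h)-\varphi(1/s)\big). \tag{5}$$
Let $W_j=g_1+\dots+g_j$, $W=W_s$, and $N=\lceil sW/\epsilon\rceil$. There are $N+W$ groups, each of $s$ *main* lists.

The special objects are all sequences $y=(Z_1,\dots,Z_s)$ of disjoint sets of main lists such that $|Z_j|=jg_j$ and $Z_s$ is a union of groups. Give them distinct numbers $\nu(y)\in\{1,\dots,n_0\}$, where $n_0\ge2$ is their count. Fix any $m\ge(N+W)s+n_0$, and call $n_0$ of the lists that are not main *cyclic*.

All these parameters stay fixed as $L\to\infty$. Put
$$E=\lceil\lambda L\rceil,\qquad R=\lceil L/\ln L\rceil,\qquad d_j=\lfloor b_jL\rfloor.$$
For large $L$ we have $R+n_0<\lfloor L/s\rfloor\le d_j\le E-n_0$. Since $\varphi'(u)=u^{p-1}$,
$$|\varphi(u)-\varphi(v)|=o(L^p)\quad\text{if } u,v\ge R \text{ and } |u-v|\le n_0+1. \tag{6}$$

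In the cyclic lists, the special objects occupy the first $n_0$ positions, in all $n_0$ cyclic shifts of one order. In every other list outside $Z_1(y)\cup\dots\cup Z_s(y)$, the object $y$ has position $R+\nu(y)$.

*The adversary.* The stages are numbered downward, $j=s,s-1,\dots,1$. In stage $j$, each *active* group has a *working set* of $j$ lists. Initially all groups are active and all their lists are working. An active group is *open* in stage $j$ if all its working lists have depth less than $d_j$. There is also a *pool* $P_j$, and $P_s$ consists of all special objects.

Stage $j$ lasts until exactly $W_j$ groups are open, which may be at once. The adversary then does the following.

1. It retires $g_j$ open groups. Let $Z_j^*$ be the union of their working sets.
2. In every other active group, it discards a deepest list from the working set.
3. It lets $P_{j-1}$ consist of those $y\in P_j$ such that $Z_j(y)=Z_j^*$ and, if $j>1$, the set $Z_{j-1}(y)$ is a union of new working sets of active groups.
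4. It assigns each $y\in P_{j-1}$ to position $d_j+\nu(y)$ in every list of $Z_j^*$. These positions are unread, because the retired groups were open.

An access closes at most one group. Since $d_{j-1}\ge d_j$, the open groups that are not retired remain open in the next stage. So every stage $j$ begins with at least $W_j$ open groups, and the procedure is well defined. If $B$ halts before the stages are over, the adversary ends each remaining stage immediately by steps 1–4.

The object $y^*=(Z_1^*,\dots,Z_s^*)$ belongs to every pool, and $P_0=\{y^*\}$.

*The competitor.* Define a depth vector $a$ as follows.

- In a group that is never retired, read the list discarded in stage $t$ to depth $\lceil\lambda L/t\rceil$.
- In a retired group, read all $s$ lists to depth $E$.
- Read every other list to depth $R+n_0$.

Then $y^*$ is seen in every list. Since $sW\le\epsilon N$,
$$\|a\|\le\lambda^2NL\sum_{t\le s}1/t+o(L). \tag{7}$$
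In a group that is never retired, the working set of stage $j$ consists of the lists discarded in stages $j,\dots,1$. In a retired group all depths are $E$. So every working set $V$ of stage $j$ satisfies
$$\sum_{i\in V}\varphi(a_i)\ge j\,\varphi(\lambda b_jL). \tag{8}$$

We verify the hypothesis of Lemma 1(b) for large $L$. Let $y\ne y^*$ be special, say $y\in P_j\setminus P_{j-1}$. We compare the terms of $S_a(y)$ with those of $S(y^*)$.

- The cyclic lists contribute equally to both.
- The two objects have ranks in $(R,R+n_0]$ in the same number of other lists. By (6), these contributions differ by $o(L^p)$.
- For $h>j$, both objects have ranks in $(d_h,d_h+n_0]$ in the lists of $Z_h(y)=Z_h^*$. Again the difference is $o(L^p)$.
- The set $Z_j(y)$ is a union of $g_j$ working sets of stage $j$, and $y$ is absent from their heads. By (8), they contribute at least $jg_j\varphi(\lambda b_jL)$ to $S_a(y)$.
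- For $h<j$, the object $y$ is absent from the heads of $Z_h(y)$. These lists contribute at least $hg_h\varphi(L/s)$ to $S_a(y)$.

For each $h\le j$, the lists of $Z_h^*$ contribute $hg_h\varphi(b_hL)+o(L^p)$ to $S(y^*)$. By (2), it follows that $S_a(y)-S(y^*)$ is at least $L^p$ times the difference between the two sides of (5), less $o(L^p)$. This is positive for large $L$.

Now let $f$ be a filler, so that $f$ lies in at most one head. Suppose first that $p>0$. Then
$$\sum_i r_i(y^*)^p=\sum_j jg_j(b_jL)^p+o(L^p)\le WL^p\sum_{t\le s}t^{-p}+o(L^p).$$
There are at least $W$ groups in whose heads $f$ does not occur. Each contributes at least $\lambda^pL^p\sum_{t\le s}t^{-p}$ to the corresponding lower bound for $f$. Hence $S_a(f)>S(y^*)$.

Suppose next that $p\le0$. The object $y^*$ has ranks 1 and 2 in two of the cyclic lists, so $S(y^*)\le\varphi(2)+(m-2)\varphi(E)$. Also $S_a(f)\ge(m-1)\varphi(R)$. Therefore
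$$S_a(f)-S(y^*)\ge\varphi(R)-\varphi(2)-(m-2)\big(\varphi(E)-\varphi(R)\big).$$
The right side is $\ln L-O(\ln\ln L)$ if $p=0$, and tends to $2^p/|p|$ if $p<0$. In both cases it is eventually positive.

Thus $y^*$ is the unique winner, and some correct algorithm has the cost in (7). This holds whether or not stages were ended early.

*The cost of $B$.* Suppose $B$ halts during stage $j$, while more than $W_j$ groups are open. Then step 1 can be carried out in two ways, with different sets $Z_j^*$. The resulting databases agree on everything $B$ has read and have different unique winners, a contradiction.

So every stage runs to its end. In stage $j$ there are $N+W_j$ active groups, and at its end $N$ of them are not open. Each of these discards a list of depth at least $d_j$. No list is discarded twice, so $B$ makes at least $N\sum_j d_j$ accesses. Comparing with (7) and letting $L\to\infty$ proves (4). $\square$

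### 3.3 The Borda count

The construction above is wasteful in both lists and objects. To get a logarithmic bound for $p=1$, we discard half of the working lists in each stage. To keep the number of objects small, we use the following standard expansion property.

LEMMA 10. *For every $j\ge1$, each string in $\{0,1\}^j$ can be given at most 16 successors in $\{0,1\}^{j+1}$ so that the successors of any half of $\{0,1\}^j$ cover at least three quarters of $\{0,1\}^{j+1}$.*

PROOF. Let $J=2^j$, and choose 16 successors of each string independently and uniformly. A fixed half misses a fixed set of density above $1/4$ with probability at most $(3/4)^{8J}$. There are at most $8^J$ such pairs of sets, and $(3/4)^8<1/8$. $\square$

THEOREM 11. *Let $K\ge2$ and $m\ge2K4^K$. Then $\rho_1(m)\ge K/96$, and $B$ makes at least $(K/96)\,\mathrm{OPT}$ accesses on some database with $m$ lists. If $m=2K4^K$, such a database exists for every number of objects $n\ge n(K)$, where $n(K)=2^{O(K\log K)}$.*

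Together with Theorem 4 and Corollary 5, this gives all the bounds for sorted access stated in Section 1.2.

PROOF. We work with rank sums, which differ from $S$ by the constant $m$.

*Parameters.* There are $2K4^K$ *main* lists. Each is indexed by a *group* in $\{1,\dots,2K\}$, a *row* in $\{0,1\}^K$, and a *column* in $\{0,1\}^K$. A special object $y$ is any choice of:

- distinct groups $c_1,\dots,c_K$;
- a *walk* $v_1,\dots,v_K$, where $v_j\in\{0,1\}^j$ and $v_{j+1}$ is a successor of $v_j$ as in Lemma 10;
- a column $\gamma$.

Let $Z_j(y)$ be the set of lists in group $c_j$ whose row begins with $v_j$ and whose column agrees with $\gamma$ in the first $j-1$ bits. These $K$ sets are disjoint, and their sizes do not depend on $y$. Give the special objects distinct numbers $\nu(y)\in\{1,\dots,n_0\}$, where $n_0\le(64K)^K$ is their count. Put $y$ at position $\nu(y)$ in every list outside $Z_1(y)\cup\dots\cup Z_K(y)$.

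Let $L\ge16mn_0$ be a multiple of 16, and put
$$E=2^KL,\qquad \delta_j=2^{K-j}L/4,\qquad \Delta=\sum_{j=1}^K\delta_j,\qquad F=K2^KL/16.$$
There are $n_0+mE$ objects. This number is $2^{O(K\log K)}$ when $m=2K4^K$ and $L=16mn_0$. Any further objects may be added outside the heads.

*The adversary.* The stages are $j=1,\dots,K$, and stage $j$ fixes bit $j$ of a column $\gamma^*$. In stage $j$, a main list is *working* if its group has not been retired and its column agrees with the $j-1$ bits already fixed. The working lists of a group form $2^j$ *blocks*, according to the first $j$ bits of the row. A block is *light* if its total depth is at most $\delta_j$. The pool $P_1$ consists of all special objects.

Stage $j$ lasts until the total depth of the working lists reaches $F$. The adversary then does the following.

1. It retires a group $c_j^*$ whose working lists have total depth at most $F/K$. At least $K+1$ groups are not yet retired, so there are at least two choices. Since $F/K=2^j\delta_j/4$, at least three quarters of the blocks of this group are light.
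2. It splits the working lists of stage $j$ by bit $j$ of the column, and chooses $\gamma_j^*$ to select a half of smaller or equal total depth.
3. It lets $P_{j+1}$ consist of those $y\in P_j$ for which $c_j=c_j^*$, $\gamma_j=\gamma_j^*$, and the block $Z_j(y)$ is light.
4. For the lists $i$ of each light block of group $c_j^*$, it chooses integers $e_i$ that are at least the current depths and sum to exactly $\delta_j$ over the block. It assigns each $y\in P_{j+1}$ to position $n_0+e_i+\nu(y)$ in every list $i\in Z_j(y)$. These are unread head positions.

The next stage begins with total working depth at most $F/2$. If $B$ halts early, the adversary ends each remaining stage immediately. This is possible because the steps need only that the total working depth is at most $F$.

We claim that $P_{K+1}$ is nonempty. Let $X_j$ be the set of last strings of walks $v_1,\dots,v_j$ in which, for each $h\le j$, the string $v_h$ names a light block of the group retired in stage $h$. Then $X_1$ has density at least $1/2$. If $X_j$ has density at least $1/2$, its successors have density at least $3/4$. The light blocks of the next stage also have density at least $3/4$, so $X_{j+1}$ has density at least $1/2$. Thus there is such a walk of length $K$. With the groups $c_j^*$ and the column $\gamma^*$, it forms a member of $P_{K+1}$.

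*The competitor.* Let $a$ be the least depth vector that reads

- every list to depth $2n_0$;
- every list $i$ used in step 4 to depth $e_i+2n_0$;
- every main list in column $\gamma^*$ to depth $L$.

Then
$$\|a\|\le2mn_0+\sum_j2^j\delta_j+2K2^KL\le3K2^KL. \tag{9}$$
Each $y\in P_{K+1}$ is seen in all lists, and its rank sum is
$$\Delta+n_0\sum_j|Z_j(y)|+m\,\nu(y)\ \le\ \Delta+2mn_0\ \le\ \Delta+L/8.$$
These sums are distinct. Let $y^*$ be the member with the least sum.

Now take $y\in P_j\setminus P_{j+1}$. For each $h<j$, it is seen in the lists of $Z_h(y)$, at ranks that total at least $\delta_h$. Its column agrees with $\gamma^*$ in the first $j-1$ bits, so $Z_j(y)$ contains $2^{K-j}$ lists of column $\gamma^*$. The object $y$ is absent from their heads, so they contribute at least $2^{K-j}L=4\delta_j$. Since $\sum_{h\ge j}\delta_h<2\delta_j$, the known lower bound on its rank sum is at least
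$$\sum_{h<j}\delta_h+4\delta_j\ >\ \Delta+2\delta_j\ \ge\ \Delta+L/2.$$
An object that is not special lies in at most one head. The lists of column $\gamma^*$ alone give it a lower bound of at least $2^KL>\Delta+L/2$.

So Lemma 1(b) applies to $y^*$. Its hypothesis also gives $\mathrm{OPT}\le\|a\|$.

*The cost of $B$.* If $B$ halted before the end of stage $j$, two choices of $c_j^*$ would give consistent databases with different unique winners. So every stage runs to its end. In each stage, the half rejected in step 2 has total depth at least $F/2$, and these halves are disjoint across stages. Hence $B$ makes at least $KF/2=K^22^KL/32$ accesses. By (9), this is at least $(K/96)\|a\|$. Letting $L\to\infty$ gives the bound on $\rho_1(m)$. $\square$

## 4. CONCLUSIONS

Among deterministic algorithms that use only sorted access, the ratio 2 of MEDRANK cannot be improved as the number of lists grows. A power mean of the ranks admits a ratio independent of $m$ exactly when $p<1$, and the limiting ratio is then its Hardy constant. The Borda count lies at the boundary, with ratio $\Theta(\log m)$.

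One feature of the theorem of [8] is not claimed here for MEANRANK: the ratio of MEDRANK holds even against competitors that make random accesses. Also, our adversaries are adaptive, so the best ratios of randomized algorithms remain open. So does the factor of $\log\log n$ between our bounds for Borda elicitation in terms of the number of candidates. Finally, it would be interesting to know for which other means the limiting optimality ratio equals the Hardy constant.
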